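\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[a4paper,left=2cm,right=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp asymptotics for energy statistic ABC at every fixed threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) replaces an intractable likelihood by the expected weight of a discrepancy between observed and simulated data. For a fixed threshold, Nguyen, Arbel, L\"u and Forbes showed that the resulting pseudo-posterior tends to the prior, reweighted through the limiting discrepancy. For rejection weights their formula, like its later extensions, reads $0/0$ unless the threshold exceeds the smallest discrepancy $\epsilon_*$ between the data law and the model.
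For the energy statistic, and for maximum mean discrepancies with bounded continuous kernels, we give an explicit approximation of the pseudo-posterior density whose \emph{relative} error vanishes almost surely and uniformly in the parameter. It holds at every fixed threshold, for general decreasing weights, and under first moments only, for compact models with a common connected support.
We use it to settle the two missing regimes in smooth models. Below $\epsilon_*$, a Bernstein--von Mises theorem holds at the parametric rate although the threshold does not shrink, and its centre moves from the minimum energy parameter to the Kullback--Leibler projection as the threshold decreases. At $\epsilon_*$, the pseudo-posterior contracts at a fourth-root rate and is not Gaussian.
\end{abstract}

\section{Introduction}

Bayesian inference combines a prior density $\pi(\theta)$ with the likelihood of the data. When the model can be simulated but its likelihood cannot be evaluated, approximate Bayesian computation (ABC) weights each parameter value by how closely its simulations resemble the observations. Resemblance can be measured directly between empirical measures, using the maximum mean discrepancy (MMD; \citealp{Park}), the Kullback--Leibler divergence \citep{Jiang}, the Wasserstein distance \citep{Bernton}, or the energy statistic (ES; \citealp{NALF}).

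The main theorem of \citet{NALF} concerns importance sampling ABC (IS-ABC) with a weight $w$ and a fixed threshold $\epsilon$. If the discrepancy converges to $\cD_\infty(\theta)$ as the observed and simulated sample sizes $n$ and $m$ grow, then the pseudo-posterior density converges to a multiple of $\pi(\theta)w(\cD_\infty(\theta),\epsilon)$. The proof controls the \emph{absolute} error of the approximate likelihood. It gives no order of magnitude where the limiting weight is zero, and no conclusion where $w$ jumps. If the limiting weight is zero almost everywhere, it gives no limit at all. For rejection ABC this happens whenever $\epsilon\le\epsilon_*=\min_\theta\cD_\infty(\theta)$, so that a misspecified model leaves a whole interval of thresholds uncovered.

In this article we control the \emph{relative} error, for the ES and the MMD.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the pseudo-posterior density up to a factor $1+o(1)$, almost surely and uniformly in $\theta$. The threshold is arbitrary, the weight may vanish or jump at $\cD_\infty(\theta)$, the data may be dependent and come from outside the model, and $m$ and $n$ are unrelated. For the ES, first moments suffice, where \citet{NALF} assume second moments.
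\item Theorem~\ref{thm:bvm} shows that for $\epsilon<\epsilon_*$ the pseudo-posterior is asymptotically normal in total variation, at rate $m^{-1/2}$, around an asymptotically normal estimator.
\item Theorem~\ref{thm:crit} gives the limit at $\epsilon=\epsilon_*$, at rate $m^{-1/4}$.
\end{itemize}

Fixed-threshold limits were also obtained by \citet{Jiang}, \citet{Bernton} and \citet{Miller}. Later work covers dependent data and non-identifiable discrepancies \citep{NNAF}, integral probability semimetrics via Rademacher complexity \citep{Legramanti}, and convergence in expected total variation \citep{Tarsia}. These limits are again reweighted priors, and need a positive limiting acceptance probability. \citet[Sec.~3.1]{Tarsia} restrict themselves to $\epsilon>\epsilon_*$ and point out that the other two regimes call for a different analysis.

Two works come closest to those regimes. \citet{Dewaskar} use large deviation theory to relate the coarsened likelihood, which is our approximate likelihood with rejection weights, to an ``optimistic Kullback--Leibler'' function. This is our function $I$ below. Such logarithmic asymptotics leave a factor $e^{o(m)}$ undetermined, and so cannot give the shape of the pseudo-posterior. For finitely many summary statistics, \citet{FRR} find the limiting shape when the threshold tends to $\epsilon_*$, and Theorem~\ref{thm:crit} is the counterpart of their Theorem~2(i). They also show by example that below $\epsilon_*$ the pseudo-posterior need not concentrate at the minimum discrepancy parameter. To our knowledge, neither the uniform relative approximation nor the normal limit below $\epsilon_*$ was previously available for the ES or the MMD.

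Section~\ref{sec:abc} recalls IS-ABC. Section~\ref{sec:es} presents the ES and a change of measure adapted to it. The main results are proved in Section~\ref{sec:theory}, their hypotheses are checked on benchmark models in Section~\ref{sec:ill}, and Section~\ref{sec:conc} concludes.

\section{Importance sampling ABC}\label{sec:abc}

Let $\X\subseteq\R^d$ be closed, and let $\{P_\theta:\theta\in\T\subseteq\R^p\}$ be a family of laws on $\X$. The observations $\mathbf X_n=(X_1,\dots,X_n)$ lie in $\X$ and have empirical measure $\mu_n$. Their marginal law $P_0$ need not belong to the family. Given $\theta$, the simulated sample $\mathbf Y_m=(Y_1,\dots,Y_m)$ is IID with law $P_\theta$. We write $Ph=\int h\,\dd P$.

A \emph{weight} is a non-increasing function $w=w(\cdot,\epsilon):[0,\infty)\to[0,\infty)$ with $w(0+)=w(0)>0$. Examples are the rejection weight $\one\{r<\epsilon\}$ and the kernel weights $\exp(-r^q/\epsilon)$. For a discrepancy $\cD$, the approximate likelihood and the pseudo-posterior density are
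\[
L_{m,\epsilon}(\mathbf X_n|\theta)=\int w\big(\cD(\mathbf X_n,\mathbf y_m)\big)\,P_\theta^{\otimes m}(\dd\mathbf y_m),\qquad
\pi_{m,\epsilon}(\theta|\mathbf X_n)=\frac{\pi(\theta)L_{m,\epsilon}(\mathbf X_n|\theta)}{\int_\T\pi(\vartheta)L_{m,\epsilon}(\mathbf X_n|\vartheta)\,\dd\vartheta}.
\]
Theorem~2 of \citet{NALF} states, for IID data, that if $\cD(\mathbf X_n,\mathbf Y_m)\to\cD_\infty(\theta)$ almost surely and $w$ is continuous at $\cD_\infty(\theta)$, then
\begin{equation}\label{eq:old}
\pi_{m,\epsilon}(\theta|\mathbf X_n)\to\frac{\pi(\theta)w(\cD_\infty(\theta))}{\int_\T\pi(\vartheta)w(\cD_\infty(\vartheta))\,\dd\vartheta}\quad\text{almost surely},
\end{equation}
it being implicit that the denominator is positive.

Below, $c$ and $C$ are positive constants that may change from line to line, and $N$ is a standard normal variable with distribution function $\Phi$.

\section{The energy statistic}\label{sec:es}

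For independent $X,X'\sim P$ and $Y,Y'\sim Q$ with finite first moments, the energy distance is
\begin{equation}\label{eq:fourier}
\cE(P,Q)=2\E|X-Y|-\E|X-X'|-\E|Y-Y'|=c_d\int_{\R^d}\frac{|\varphi_P(s)-\varphi_Q(s)|^2}{|s|^{d+1}}\,\dd s,
\end{equation}
where $\varphi$ denotes the characteristic function and $c_d>0$ \citep[Prop.~1]{Szekely}. It is the squared MMD of the kernel $k(x,y)=|x|+|y|-|x-y|$ \citep{Sejdinovic}. Unless the ES is named, we use only the following property.
\begin{description}
\item[K] The kernel $k:\X^2\to[0,\infty)$ is symmetric and positive semidefinite, and $x\mapsto\phi(x)=k(x,\cdot)$ is continuous from $\X$ into $(C_b(\X),\|\cdot\|_\infty)$.
\end{description}
The energy kernel satisfies K, since $0\le k(x,y)\le2|x|$ and $|k(x,y)-k(x',y)|\le2|x-x'|$. So does any bounded continuous positive semidefinite kernel after a constant is added, which leaves the MMD unchanged.

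Let $\cH$ be the separable reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. Let $\cB$ be the Banach space of its bounded elements, with norm $\|\cdot\|+\|\cdot\|_\infty$. Put $\kappa(x)=1+\|\phi(x)\|_\infty$. Then $\phi:\X\to\cB$ is continuous, $\|\phi\|^2\le\kappa$ and $\|\phi\|_\cB\le2\kappa$.

Let $\cP$ be the set of laws with $P\kappa<\infty$, where $P_j\to P$ means weak convergence together with $P_j\kappa\to P\kappa$. For the ES, $\kappa(x)=1+2|x|$ and this is convergence in the $1$-Wasserstein distance. For $P,Q\in\cP$, the Bochner integral $P\phi$ lies in $\cB$, and
\[
\langle v,P\phi\rangle=Pv\quad(v\in\cH),\qquad \cE(P,Q)=\|P\phi-Q\phi\|^2 .
\]
The second equation defines $\cE$ for a general kernel.

Suppose that $P_j\to P$ in $\cP$, and that the continuous Banach-valued maps $h_j$ satisfy $\|h_j\|\le C\kappa$ and $h_j(y_j)\to h(y)$ whenever $y_j\to y$. Then $P_jh_j\to Ph$, by Skorokhod's representation and uniform integrability. In particular, $Q\mapsto Q\phi$ is continuous into $\cB$, and the covariance operator $\Sigma_Q$ of $\phi(Y)$, $Y\sim Q$, is continuous in trace norm.

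\subsection{The V-statistic estimator}

From now on, the discrepancy is the V-statistic $\cD(\mathbf X_n,\mathbf Y_m)=\cE(\mu_n,\hat P_m)$, where $\hat P_m$ is the empirical measure of $\mathbf Y_m$, and $\cD_\infty(\theta)=\cE(P_\theta,P_0)$. We first record an elementary fact: the moment order needed for \eqref{eq:old} is exactly $1/2$.

\begin{prop}
Consider the ES with IID data, and define $\cE$ by the integral in \eqref{eq:fourier}. If $P_0$ and $P_\theta$ have finite moments of order $1/2$, then $\cD\to\cD_\infty(\theta)$ almost surely. If only the moments of all smaller orders are finite, \eqref{eq:old} can fail.
\end{prop}

\begin{proof}
Map $x$ to the function $s\mapsto c_d^{1/2}(e^{is\cdot x}-1)|s|^{-(d+1)/2}$, whose norm in $L^2(\R^d)$ is $(2|x|)^{1/2}$. Then $\cE$ is the squared distance between the means of this map, and the strong law of large numbers in Hilbert space gives the first claim.

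For the second, let $d=1$, where $\cE$ is twice the squared $L^2$ distance between distribution functions. Let $P_0$ be a law on $[0,\infty)$ with $P_0(x,\infty)=x^{-1/2}/\log x$ for $x\ge e$, and let $P_1$ be $P_0$ conditioned on $[0,M]$. Then $\cE(P_1,P_0)\le2/\log^2M+2/\log M<\epsilon$ for large $M$. Every sample from $P_1$ has $\cD\ge2(X_n-M)/n^2$, and $\limsup X_n/n^2=\infty$ by the Borel--Cantelli lemma. So rejection ABC gives $P_1$ approximate likelihood zero infinitely often, although its limiting weight is one. This contradicts \eqref{eq:old} in any model where $P_1$ has positive prior mass.
\end{proof}

\subsection{The tilted model}

Let $\cZ$ be the set of triples $z=(P,\mu,t)$ with $P,\mu\in\cP$, $\operatorname{supp}P=\X$ and $t>0$. Define
\[
I(P,\mu,t)=\inf\{\KL(R\|P):R\in\cP,\ \cE(R,\mu)\le t\}.
\]
For bounded $\lambda$, write $P^\lambda=e^\lambda P/Pe^\lambda$. The next lemma shows that the infimum is attained by a \emph{bounded} tilt of $P$. This is why no exponential moments will be needed.

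\begin{lem}\label{lem:tilt}
For each $z\in\cZ$ there is a unique triple $(\beta,Q,v)\in[0,\infty)\times\cP\times\cB$ such that
\begin{equation}\label{eq:kkt}
Q=P^{\beta v},\qquad v=\mu\phi-Q\phi,\qquad\|v\|^2\le t,\qquad\beta(\|v\|^2-t)=0 .
\end{equation}
The law $Q$ is the unique minimizer in the definition of $I(z)$. We have $\beta>0$ if and only if $\cE(P,\mu)>t$, and $v$ is non-constant unless $v=0$. The map $z\mapsto(\beta,Q,v,I)$ is continuous.
\end{lem}

\begin{proof}
Fix $b\ge0$. Since $0\le k(x,y)\le\min\{\kappa(x),\kappa(y)\}$, every $R\in\cP$ satisfies $-\kappa\le\mu\phi-R\phi\le\mu\kappa$ pointwise. Applying Jensen's inequality to the normalizing constant gives
\begin{equation}\label{eq:dom}
P^{b(\mu\phi-R\phi)}\le e^{b(\mu\kappa+P\kappa)}P .
\end{equation}
The laws dominated by the right-hand side form a convex compact subset of $\cP$. Its image under $R\mapsto R\phi$ is convex and compact in $\cB$, and is mapped continuously into itself by $q\mapsto P^{b(\mu\phi-q)}\phi$. Schauder's theorem therefore gives a law $Q_b=P^{bv_b}$ with $v_b=\mu\phi-Q_b\phi$.

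For $R\in\cP$ we have
\begin{align*}
\KL(R\|P)&=\KL(R\|Q_b)+\KL(Q_b\|P)+b(Rv_b-Q_bv_b),\\
\cE(R,\mu)&=\cE(R,Q_b)+\cE(Q_b,\mu)-2(Rv_b-Q_bv_b).
\end{align*}
Consequently,
\begin{equation}\label{eq:pyth}
\KL(R\|P)+\tfrac b2\cE(R,\mu)\ge\KL(Q_b\|P)+\tfrac b2\cE(Q_b,\mu)+\KL(R\|Q_b).
\end{equation}
Thus $Q_b$ is the only minimizer of the left-hand side, and hence the only fixed point. It is continuous in $(b,P,\mu)$: along a convergent sequence, \eqref{eq:dom} makes the fixed points relatively compact in $\cP$, and every limit point solves the limiting fixed point equation.

The element $\mu\phi$ is a limit of finite convex combinations of points $\phi(x)$. As $P$ has full support, each $\phi(x)$ is a limit of means of $\phi$ under $P$ conditioned on small balls. So there are laws $R\in\cP$ with $\KL(R\|P)<\infty$ and $\cE(R,\mu)$ arbitrarily small. By \eqref{eq:pyth}, $\cE(Q_b,\mu)\to0$ as $b\to\infty$. If $\cE(P,\mu)>t$, the intermediate value theorem now gives $\beta>0$ with $\cE(Q_\beta,\mu)=t$. Otherwise take $\beta=0$. In both cases \eqref{eq:kkt} holds.

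For any solution of \eqref{eq:kkt}, inequality \eqref{eq:pyth} shows that $Q$ is the unique minimizer defining $I$. Hence $Q$ and $v$ are unique. Since $\mu v-Qv=\|v\|^2$, a non-zero $v$ is non-constant, and then $Q=P^{\beta v}$ determines $\beta$. If $v=0$, then $\beta=0$.

Finally, let $z_j\to z$, and choose $b$ with $\cE(Q_b,\mu)<t$. The same inequality holds at $z_j$ for large $j$, so $\beta_j\le b$. Along any subsequence on which $\beta_j$ converges, $(\beta_j,Q_j,v_j)$ converges to a solution of \eqref{eq:kkt} at $z$. This proves continuity, including that of $I=\beta Qv-\log Pe^{\beta v}$.
\end{proof}

For $v\neq0$, put
\begin{equation}\label{eq:sigma}
\sigma^2=\Var_Q(v)>0,\qquad\Sigma^\circ=\Sigma_Q-\sigma^{-2}(\Sigma_Qv)\otimes(\Sigma_Qv).
\end{equation}
With $Z^\circ\sim\cN(0,\Sigma^\circ)$, let $\Delta=\det(\mathrm{Id}+\beta\Sigma^\circ)^{-1/2}=\E e^{-\beta\|Z^\circ\|^2/2}$. The Fredholm determinant is continuous in trace norm, so $\Delta$ is continuous where $v\ne0$. Our approximation to the acceptance probability is
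\begin{equation}\label{eq:A}
A_m(z)=\Delta\,\exp\Big(-mI+\frac{m\beta^2\sigma^2}{2}\Big)\,\Phi\Big(\sqrt m\,\frac{t-\|v\|^2}{2\sigma}-\sqrt m\,\beta\sigma\Big),
\end{equation}
with $A_m=1$ if $v=0$ or $t=\infty$.

\subsection{Related methods}

Inequality \eqref{eq:pyth} is a penalized form of the Pythagorean inequality of \citet{Csiszar75}. Tilting followed by a local limit theorem is the method of \citet{BR}, and \citet{Hoglund} gave scalar formulas that, like \eqref{eq:A}, join the normal and large deviation ranges. Tilting to a dominating point of a convex set is due to \citet{Ney}, and to \citet{EK} and \citet{Kuelbs} in Banach spaces. Fredholm determinants arise in the Laplace approximations of \citet{Bolthausen}. Our local limit argument uses Fourier smoothing in the manner of \citet{Stone}. For ABC we need in addition the exact constant in infinite dimensions, uniformly in the simulating law, the centre and the radius of the ball, and without exponential moments.

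\section{Theoretical results}\label{sec:theory}

\subsection{Behavior as $n\to\infty$ and $m\to\infty$}

\subsubsection{Analysis with a generic weight}

We make the following assumptions.
\begin{description}
\item[A1] $\T$ is compact, and $\theta\mapsto P_\theta$ is continuous into $\cP$.
\item[A2] $\X$ is connected and is the support of every $P_\theta$, $\theta\in\T$.
\item[A3] $\mu_n\to P_0$ in $\cP$, almost surely.
\end{description}
Assumption A3 holds for IID or stationary ergodic data with $P_0\kappa<\infty$. We begin with a limit theorem that is local in one direction of $\cH$ and weak in the others. In it, $m$ may run through any increasing sequence of integers.

\begin{lem}\label{lem:llt}
Let $Q_m\to Q$ in $\cP$ and $v_m\to v$ in $\cB$. For $Y_1,\dots,Y_m$ IID with law $Q_m$, put
\[
Z_m=m^{-1/2}\sum_{i=1}^m\big(\phi(Y_i)-Q_m\phi\big),\qquad S_m=\sqrt m\,\langle v_m,Z_m\rangle .
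\]
\textup{(a)} $Z_m$ converges in law to $\cN(0,\Sigma_Q)$ in $\cH$.

\noindent Suppose also that $\operatorname{supp}Q=\X$ is connected and $v$ is non-constant, and define $\sigma,\Sigma^\circ$ by \eqref{eq:sigma}.

\noindent\textup{(b)} $\sup_{a\in\R}\mathbb P(a\le S_m<a+1)=O(m^{-1/2})$.

\noindent\textup{(c)} Let $a_m=o(\sqrt m)$, and let $K_m:\R\times\cH\to\R$ be measurable with $|K_m(x,\zeta)|\le C/(1+x^2)$. Suppose that, for $\dd x\otimes\cN(0,\Sigma^\circ)$-almost every $(x,\zeta)$, we have $K_m(x_m,\zeta_m)\to K(x,\zeta)$ whenever $(x_m,\zeta_m)\to(x,\zeta)$. Then
\[
\sqrt m\,\E K_m(S_m-a_m,Z_m)\to\frac1{\sigma\sqrt{2\pi}}\int_\R\E K(x,Z^\circ)\,\dd x .
\]
\end{lem}

\begin{proof}
Write $W=\phi(Y_1)-Q_m\phi$. Fix an orthonormal basis of $\cH$, and let a prime denote projection onto the orthogonal complement of its first $J$ vectors. Put $\delta_{m,J}=\E\|W'\|^2=\E\|Z_m'\|^2$. By trace norm continuity, $\lim_J\lim_m\delta_{m,J}=0$. The variables $\|W\|^2$ are uniformly integrable, so Lindeberg's theorem gives convergence of all finite-dimensional projections of $Z_m$. These two facts prove (a).

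Let $\xi=\langle v_m,W\rangle$ and $\chi_m(s)=\E e^{is\xi}$. The variables $\xi$ are centred and uniformly bounded, and converge in law to $v(Y)-Qv$ with $Y\sim Q$. The support of this limit is a non-degenerate interval, so its characteristic function has modulus less than one away from the origin. Use Taylor's formula near the origin and locally uniform convergence elsewhere. For each $T$ this gives $c>0$ such that
\begin{equation}\label{eq:chi}
|\chi_m(s)|\le e^{-cs^2}\qquad(|s|\le T,\ m\text{ large}).
\end{equation}
Let $g(x)=\sin^2x/x^2+\cos^2x/(x-\pi/2)^2$. This function is integrable and at least $(|x|+2)^{-2}$. Moreover $g(x)=\int\hat g(s)e^{isx}\dd s$, with $\hat g$ continuous and supported in $[-2,2]$. Hence $\E g(S_m-a)\le C\int e^{-cms^2}\dd s$, which proves (b).

For (c), define finite measures on $\R\times\cH$ by
\[
\nu_m(A)=\sqrt m\,\E\big[g(S_m-a_m)\one\{(S_m-a_m,Z_m)\in A\}\big].
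\]
For $\omega\in\R$ and $u\in\cH$,
\begin{equation}\label{eq:ft}
\int e^{i\omega x+i\langle u,\zeta\rangle}\dd\nu_m=\int\hat g\Big(\frac s{\sqrt m}-\omega\Big)e^{-isa_m/\sqrt m}\,\E e^{i\langle sv_m+u,Z_m\rangle}\,\dd s .
\end{equation}
Since $\eta=\langle u,W\rangle$ is centred,
\[
\big|\E e^{i(s\xi+\eta)/\sqrt m}-\chi_m(s/\sqrt m)\big|\le\frac{|\E[(e^{is\xi/\sqrt m}-1)\eta]|}{\sqrt m}+\frac{\E\eta^2}{2m}\le\frac{C(1+|s|)}m .
\]
Together with \eqref{eq:chi} for $T=2+|\omega|$, this bounds the integrand in \eqref{eq:ft} by $C\exp(-cs^2+C|s|)$. By (a) and dominated convergence, \eqref{eq:ft} tends to
\[
\hat g(-\omega)\int e^{-\langle sv+u,\Sigma_Q(sv+u)\rangle/2}\,\dd s=\frac{\sqrt{2\pi}}\sigma\,\hat g(-\omega)\,e^{-\langle u,\Sigma^\circ u\rangle/2}.
\]
This is the Fourier transform of $\nu=(\sigma\sqrt{2\pi})^{-1}g(x)\dd x\otimes\cN(0,\Sigma^\circ)$. By L\'evy's theorem, the finite-dimensional projections of $\nu_m$ converge weakly to those of $\nu$.

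To control the remaining coordinates $W_l$, $l>J$, expand the square:
\[
\E\big[e^{isS_m}\|Z_m'\|^2\big]=\E\big[e^{is\xi}\|W'\|^2\big]\chi_m(s)^{m-1}+(m-1)\sum_{l>J}\big(\E[(e^{is\xi}-1)W_l]\big)^2\chi_m(s)^{m-2}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:chi}, its modulus is at most $\delta_{m,J}(1+Cms^2)e^{-c(m-2)s^2}$ for $|s|\le2$. Integrating against $\sqrt m\,|\hat g|$ gives $\int\|\zeta'\|^2\dd\nu_m\le C\delta_{m,J}$, with $C$ independent of $m$ and $J$. Testing against bounded Lipschitz functions now shows that $\nu_m\to\nu$ weakly. The extended continuous mapping theorem, applied to the uniformly bounded functions $K_m/g$, gives (c).
\end{proof}

\begin{prop}\label{prop:ball}
Let $\X$ be connected, and put $F_m(z)=P^{\otimes m}\{\cE(\mu,\hat P_m)\le t\}$. Then $F_m/A_m\to1$ uniformly on compact subsets of $\cZ$. The same holds with $<t$ in place of $\le t$.
\end{prop}

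\begin{proof}
Under $Q^{\otimes m}$, with $S_m$ and $Z_m$ formed from $Q$ and $v$,
\begin{equation}\label{eq:change}
\frac{\dd P^{\otimes m}}{\dd Q^{\otimes m}}=e^{-mI-\beta S_m},\qquad\cE(\mu,\hat P_m)=\|v\|^2-\frac{2S_m-\|Z_m\|^2}m .
\end{equation}
It suffices to show that every sequence $z_m\to z$ in $\cZ$, indexed by an infinite set of integers, has a subsequence on which $F_m(z_m)/A_m(z_m)\to1$. Subscripts $m$ refer to $z_m$. By Lemma~\ref{lem:tilt}, $(\beta_m,Q_m,v_m)\to(\beta,Q,v)$. After extraction, one of four cases occurs.

\emph{Case 1: $\beta_m=0$ for all $m$.} Then $Q_m=P_m$, and the event in question is
\[
\langle v_m,Z_m\rangle-\frac{\|Z_m\|^2}{2\sqrt m}\ge-\frac{\sqrt m\,(t_m-\|v_m\|^2)}2 .
\]
If $\|v\|^2<t$, both $F_m$ and $A_m$ tend to one. Otherwise $\sigma>0$, and by Lemma~\ref{lem:llt}(a) the left-hand side converges in law to $\sigma N$. Its distribution function then converges uniformly, so $F_m-A_m\to0$. This suffices because $A_m\ge1/2$.

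In the other cases $\beta_m>0$ for all $m$, so $\|v_m\|^2=t_m$ and $v$ is non-constant. Then
\[
e^{mI_m}F_m=G_m:=\E\big[e^{-\beta_mS_m}\one\{2S_m\ge\|Z_m\|^2\}\big],\qquad e^{mI_m}A_m=\Delta_mM(\beta_m\sigma_m\sqrt m),
\]
where $M(x)=e^{x^2/2}\Phi(-x)=\E[e^{-xN}\one\{N>0\}]$. Recall that $M(x)\sim(x\sqrt{2\pi})^{-1}$ as $x\to\infty$.

\emph{Case 2: $\beta_m\sqrt m\to b<\infty$.} Here $\Delta_m\to1$, and Lemma~\ref{lem:llt}(a) gives $G_m\to M(b\sigma)$.

\emph{Case 3: $\beta>0$.} Apply Lemma~\ref{lem:llt}(c) with $a_m=0$ and $K_m(x,\zeta)=e^{-\beta_mx}\one\{2x\ge\|\zeta\|^2\}$. It gives $\sqrt m\,G_m\to\Delta/(\beta\sigma\sqrt{2\pi})$, as required.

\emph{Case 4: $\beta_m\to0$ and $\beta_m\sqrt m\to\infty$.} Again $\Delta_m\to1$. For $y>0$, put $a_m(y)=\lfloor y/\beta_m\rfloor$ and
\[
K_{m,y}(x,\zeta)=e^{-\beta_mx}\one\{0\le x<1,\ 2x+2a_m(y)\ge\|\zeta\|^2\}.
\]
Splitting according to the integer part of $S_m$ gives
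\[
\beta_m\sqrt m\,G_m=\int_0^\infty e^{-\beta_ma_m(y)}\sqrt m\,\E K_{m,y}\big(S_m-a_m(y),Z_m\big)\,\dd y .
\]
For each $y$ we have $a_m(y)\to\infty$ and $a_m(y)=o(\sqrt m)$. So the integrand tends to $e^{-y}/(\sigma\sqrt{2\pi})$ by Lemma~\ref{lem:llt}(c), and is at most $Ce^{-y}$ by Lemma~\ref{lem:llt}(b). Hence $\beta_m\sqrt m\,G_m\to(\sigma\sqrt{2\pi})^{-1}$, as required.

None of these steps changes if the inequality defining the event is strict.
\end{proof}

For a weight $w$ and $0\le s<w(0)$, let $t_w(s)=\sup\{r:w(r)>s\}\in(0,\infty]$, and define
\[
\tilde L_{m,n}(\theta)=\int_0^{w(0)}A_m\big(P_\theta,\mu_n,t_w(s)\big)\,\dd s .
\]
For the rejection weight, this is simply $A_m(P_\theta,\mu_n,\epsilon)$. We can now state the main result.

\begin{thm}\label{thm:main}
Assume A1--A3. Almost surely, for every weight $w$,
\[
\lim_{m\to\infty}\ \sup_{n\ge1}\ \sup_{\theta\in\T}\left|\frac{L_{m,\epsilon}(\mathbf X_n|\theta)}{\tilde L_{m,n}(\theta)}-1\right|=0 .
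\]
Consequently, the pseudo-posterior is well defined for all large $m$ and, uniformly in $\theta$, $n$ and the prior,
\[
\pi_{m,\epsilon}(\theta|\mathbf X_n)=(1+o(1))\,\frac{\pi(\theta)\tilde L_{m,n}(\theta)}{\int_\T\pi(\vartheta)\tilde L_{m,n}(\vartheta)\,\dd\vartheta}.
\]
\end{thm}

\begin{proof}
On the event in A3, the pairs $(P_\theta,\mu_n)$ and $(P_\theta,P_0)$ form a compact set. All estimates below are uniform over pairs $(P,\mu)$ in this set, and we display only the argument $t$. Since $\cE(P,\mu)$ and $\Var_P(\mu\phi-P\phi)$ are bounded, $F_m(t)$ and $A_m(t)$ tend to one uniformly for $t\ge1+\max\cE(P,\mu)$. Hence Proposition~\ref{prop:ball} holds uniformly over $t\in[\eta,\infty]$, for each $\eta>0$.

To handle small $t$, fix $t_0>0$ with $w(t_0)>0$, so that $L_{m,\epsilon}\ge w(t_0)F_m(t_0)$. We claim that for large $m$,
\begin{equation}\label{eq:small}
A_m(t)\le2A_m(t_0)\le3F_m(t_0)\qquad(0<t\le t_0/2).
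\end{equation}
The second inequality follows from Proposition~\ref{prop:ball}. For the first, note that $A_m(t)\le e^{-mI(t)}\le e^{-mI(t_0/2)}$. If $\cE(P,\mu)\le t_0$, then $A_m(t_0)\ge1/2$ and we are done. On the compact set where $\cE(P,\mu)\ge t_0$, we have $A_m(t_0)\ge cm^{-1/2}e^{-mI(t_0)}$. There the unique minimizer for $t_0$ satisfies $\cE(Q,\mu)=t_0$, so the continuous function $I(t_0/2)-I(t_0)$ is positive, and hence bounded below. This proves \eqref{eq:small}.

Now $w(\cD)=\int_0^{w(0)}\one\{w(\cD)>s\}\,\dd s$, and each set $\{w>s\}$ is $[0,t_w(s))$ or $[0,t_w(s)]$. The levels $s$ with $t_w(s)<\eta$ have measure at most $w(0)-w(\eta)$. For $\eta\le t_0/2$, use \eqref{eq:small} and the monotonicity of $F_m$ on these levels, and Proposition~\ref{prop:ball} on the others. This gives
\[
|L_{m,\epsilon}-\tilde L_{m,n}|\le\Big(o(1)+4\,\frac{w(0)-w(\eta)}{w(t_0)}\Big)L_{m,\epsilon}.
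\]
Let $m\to\infty$ and then $\eta\to0$. The second assertion follows by integration.
\end{proof}

As $m,n\to\infty$, $A_m(P_\theta,\mu_n,t)$ tends to one if $t>\cD_\infty(\theta)$ and to zero if $t<\cD_\infty(\theta)$. So $\tilde L_{m,n}(\theta)\to w(\cD_\infty(\theta))$ at continuity points, and Theorem~\ref{thm:main} contains \eqref{eq:old} in the present setting. It is stronger even for a correctly specified model, since it gives an asymptotic equivalent of the density where the limit \eqref{eq:old} is zero and where $w$ jumps.

Some hypothesis like connectedness is necessary. On $\X=\{0,1\}$, the binomial probability $F_m$ is constant on $t$-intervals with length of order $1/m$. Across such an interval, $A_m$ changes by a factor bounded away from one when $\beta>0$.

\subsubsection{Analysis below the critical threshold}

Let $\epsilon_*=\min_\T\cD_\infty$. To describe the pseudo-posterior when \eqref{eq:old} reads $0/0$, we add two assumptions.
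\begin{description}
\item[A4] The laws $P_\theta$ have densities $f(\cdot|\theta)$ with respect to a measure $\varrho$. On the interior of $\T$, the map $\theta\mapsto f(\cdot|\theta)$ is $C^2$ into $L^1(\kappa\,\dd\varrho)$, and $\pi$ is continuous and positive.
\item[A5] The weight vanishes on $(\epsilon,\infty)$, and $w(\epsilon-s)\sim c_ws^\alpha$ as $s\downarrow0$, for some $c_w>0$ and $\alpha\ge0$.
\end{description}
Rejection weights have $\alpha=0$, and triangular and Epanechnikov weights have $\alpha=1$. Set $w(r)=w(0)$ for $r<0$, and $s_+^0=\one\{s\ge0\}$. Then A5 implies $w(\epsilon-s)\le Cs_+^\alpha$ for all real $s$.

\begin{lem}\label{lem:smooth}
Assume A1, A2 and A4. Let $\theta_1$ be interior to $\T$, and let $0<t_1\le\cD_\infty(\theta_1)$. Near $(\theta_1,P_0\phi,t_1)$ in $\R^p\times\cB\times\R$ there are $C^2$ maps $v,\beta,\psi$ of $(\theta,a,t)$, with values in $\cB$, $\R$ and $\R$, that have the following properties.
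\begin{enumerate}
\item[\textup{(a)}] If $(\theta,\mu,t)$ is near $(\theta_1,P_0,t_1)$ and $\cE(P_\theta,\mu)\ge t$, then at $a=\mu\phi$ the maps $v,\beta$ agree with Lemma~\ref{lem:tilt}, and $\psi=\{2I(P_\theta,\mu,t)\}^{1/2}$.
\item[\textup{(b)}] Where $\beta>0$, the derivative of $\psi^2/2$ in $a$ is $\langle\beta v,\cdot\rangle$.
\item[\textup{(c)}] If $t_1=\cD_\infty(\theta_1)$, then $\partial_t\psi=-1/(2\sigma)$ at the base point.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the map
\[
G(v,\beta;\theta,a,t)=\big(v+P_\theta^{\beta v}\phi-a,\ \|v\|^2-t\big)\in\cB\times\R .
\]
It is $C^2$, because $\lambda\mapsto e^\lambda$ is smooth on $C_b(\X)$, and $(h,f)\mapsto\int hf\,\dd\varrho$ and $(h,f)\mapsto\int hf\phi\,\dd\varrho$ are bounded bilinear maps on $C_b(\X)\times L^1(\kappa\,\dd\varrho)$. It vanishes at the solution of \eqref{eq:kkt} for the base point. With $\Sigma=\Sigma_Q$, its derivative in $(v,\beta)$ there is
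\[
(\dot v,\dot\beta)\mapsto\big(\dot v+\Sigma(\beta\dot v+\dot\beta v),\ 2\langle v,\dot v\rangle\big).
\]
The operator $\Sigma u=Q[(u-Qu)\phi]$ is compact on $\cB$, as one sees by approximating $\phi$ by simple functions in $L^1(Q;\cB)$. So the derivative is a compact perturbation of the identity.

Suppose that it annihilates $(\dot v,\dot\beta)$, and put $u=\beta\dot v+\dot\beta v$. Then $\langle u,\Sigma u\rangle=-\langle u,\dot v\rangle=-\beta\|\dot v\|^2\le0$. Hence $\Sigma u=0$, so $\dot v=0$, and then $\dot\beta^2\sigma^2=0$. The derivative is therefore injective, and invertible by the Fredholm alternative. The implicit function theorem gives the $C^2$ maps $v$ and $\beta$. Define
\[
\psi=\beta\Big(2\int_0^1s\,\Var_{P_\theta^{s\beta v}}(v)\,\dd s\Big)^{1/2}.
\]
The integral is positive, so $\psi$ is $C^2$. Also $\psi^2/2=\KL(P_\theta^{\beta v}\|P_\theta)$, because $\frac{\dd}{\dd s}\KL(P^{s\lambda}\|P)=s\Var_{P^{s\lambda}}(\lambda)$.

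When $\cE(P_\theta,\mu)\ge t$, the solution of \eqref{eq:kkt} is a zero of $G$, and it is close to the base solution by Lemma~\ref{lem:tilt}. Local uniqueness gives (a). Where $\beta>0$, put $\lambda=\beta v$. Then $\psi^2/2=\langle\lambda,a\rangle-\sqrt t\,\|\lambda\|-\log P_\theta e^\lambda$. The derivative of this expression in $\lambda$ is $\langle a-v-P_\theta^\lambda\phi,\cdot\rangle=0$, which gives (b). In (c) we have $\beta=0$. Differentiating $G=0$ in $t$ gives $\dot v=-\dot\beta\Sigma v$ and $2\langle v,\dot v\rangle=1$. Thus $\partial_t\psi=\dot\beta\sigma=-1/(2\sigma)$.
\end{proof}

Write $I_\epsilon(\theta)=I(P_\theta,P_0,\epsilon)$ and $I_{\epsilon,n}(\theta)=I(P_\theta,\mu_n,\epsilon)$. Let $\lambda_\theta\in\cB$ be the tilt $\beta v$ at $(P_\theta,P_0,\epsilon)$.

\begin{thm}\label{thm:bvm}
Assume A1--A5 and $0<\epsilon<\epsilon_*$. Suppose that $I_\epsilon$ has a unique minimizer $\theta_\epsilon$, interior to $\T$, at which its Hessian $H_\epsilon$ is nonsingular. Let $\hat\theta_n$ minimize $I_{\epsilon,n}$. Then, almost surely, $\hat\theta_n\to\theta_\epsilon$ and
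\[
\big\|\pi_{m,\epsilon}(\cdot|\mathbf X_n)-\cN\big(\hat\theta_n,(mH_\epsilon)^{-1}\big)\big\|_{\mathrm{TV}}\to0\qquad\text{as }\min\{m,n\}\to\infty .
\]
If the data are IID, then $\sqrt n(\hat\theta_n-\theta_\epsilon)$ converges in law to $\cN(0,H_\epsilon^{-1}V_\epsilon H_\epsilon^{-1})$. Here $V_\epsilon$ is the covariance matrix under $P_0$ of the bounded function $\ell=\nabla_\theta\lambda_\theta|_{\theta=\theta_\epsilon}$.
\end{thm}

\begin{proof}
Take any sequence along which $m,n\to\infty$ and the parameter converges to some $\theta\in\T$. Since $\epsilon<\epsilon_*$, the limiting triple $(P_\theta,P_0,\epsilon)$ has $\beta>0$. By \eqref{eq:change}, eventually
\[
m^\alpha e^{mI_{\epsilon,n}}L_{m,\epsilon}=\E K_m(S_m,Z_m),\qquad K_m(x,\zeta)=e^{-\beta_mx}m^\alpha w\Big(\epsilon-\frac{2x-\|\zeta\|^2}m\Big).
\]
We have $K_m\le Ce^{-\beta x/2}x_+^\alpha$. Off the null set $\{2x=\|\zeta\|^2\}$, the functions $K_m$ converge to $c_we^{-\beta x}(2x-\|\zeta\|^2)_+^\alpha$ in the sense of Lemma~\ref{lem:llt}(c). That lemma and the compactness of $\T$ give, uniformly in $\theta$,
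\begin{equation}\label{eq:sharp}
L_{m,\epsilon}(\mathbf X_n|\theta)=(1+o(1))\,\frac{B(\theta)}{m^{\alpha+1/2}}\,e^{-mI_{\epsilon,n}(\theta)},\qquad B(\theta)=\frac{c_w2^\alpha\Gamma(\alpha+1)\Delta}{\beta^{\alpha+1}\sigma\sqrt{2\pi}} .
\end{equation}
Here $\beta,\sigma,\Delta$ are evaluated at $(P_\theta,P_0,\epsilon)$, so $B$ is continuous and positive.

By Lemma~\ref{lem:tilt}, $I_{\epsilon,n}\to I_\epsilon$ uniformly, and hence $\hat\theta_n\to\theta_\epsilon$. Put $a_n=\mu_n\phi$ and $a_0=P_0\phi$. By Lemma~\ref{lem:smooth}, near $\theta_\epsilon$ and for large $n$ we have $I_{\epsilon,n}(\theta)=J(\theta,a_n)$, where $J=\psi(\cdot,\cdot,\epsilon)^2/2$ is $C^2$. So there is a small ball $U$ around $\theta_\epsilon$ such that, for large $n$, $\nabla^2I_{\epsilon,n}\ge c\,\mathrm{Id}$ on $U$ and $I_{\epsilon,n}\ge I_{\epsilon,n}(\hat\theta_n)+c$ outside $U$. The quantity
\[
m\big\{I_{\epsilon,n}(\hat\theta_n+h/\sqrt m)-I_{\epsilon,n}(\hat\theta_n)\big\}
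\]
tends to $h^\top H_\epsilon h/2$ for each $h$, and is at least $c|h|^2/2$ while the argument lies in $U$.

Now view $m^{\alpha+1/2}e^{mI_{\epsilon,n}(\hat\theta_n)}\pi L_{m,\epsilon}$ as a function of $h=\sqrt m(\theta-\hat\theta_n)$. Its part outside $U$ has integral $O(m^{p/2}e^{-cm})$. By \eqref{eq:sharp} and dominated convergence, the rest converges in $L^1(\R^p)$ to $\pi(\theta_\epsilon)B(\theta_\epsilon)e^{-h^\top H_\epsilon h/2}$. Normalizing proves the total variation statement.

Finally, $\nabla_\theta J(\theta_\epsilon,a_0)=0$, and Lemma~\ref{lem:smooth}(b) gives
\[
\nabla_\theta J(\theta_\epsilon,a_n)=\int_0^1\big\langle\nabla_\theta(\beta v)(\theta_\epsilon,a_0+s(a_n-a_0),\epsilon),\,a_n-a_0\big\rangle\,\dd s=(\mu_n-P_0)\ell+o(\|a_n-a_0\|).
\]
The remainder involves only the Hilbert norm, and $\E\|a_n-a_0\|^2\le P_0\kappa/n$ for IID data. Also
\[
0=\nabla_\theta J(\hat\theta_n,a_n)=\nabla_\theta J(\theta_\epsilon,a_n)+(H_\epsilon+o(1))(\hat\theta_n-\theta_\epsilon).
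\]
The central limit theorem completes the proof.
\end{proof}

Thus, below $\epsilon_*$, the prior is forgotten and the spread is set by the number of \emph{simulated} points. The centre has the bounded influence function $-H_\epsilon^{-1}(\ell-P_0\ell)$. If $m/n\to\gamma\in(0,\infty)$, the pseudo-posterior and sampling covariances agree asymptotically exactly when $H_\epsilon=\gamma V_\epsilon$.

\subsubsection{Analysis at the critical threshold}

At $\epsilon=\epsilon_*$ no tilting is needed. We use the usual condition for minimum distance estimation.
\begin{description}
\item[A6] We have $\epsilon_*>0$, and $\cD_\infty$ has a unique minimizer $\theta_*$, interior to $\T$, with nonsingular Hessian $H_*$.
\end{description}
Put $v_*=P_0\phi-P_{\theta_*}\phi$, $\sigma_*^2=\Var_{P_{\theta_*}}(v_*)>0$, and $\Psi_\alpha(x)=\E(x+N)_+^\alpha$, so that $\Psi_0=\Phi$.

\begin{thm}\label{thm:crit}
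Assume A1--A6, with IID data, $\epsilon=\epsilon_*$, $m\to\infty$ and $m/n\to\gamma\in[0,\infty)$. Then $\tau_n=\sqrt m\{\cE(P_{\theta_*},\mu_n)-\epsilon_*\}$ converges in law to $\cN(0,4\gamma\Var_{P_0}(v_*))$. The total variation distance between the pseudo-posterior law of $h=m^{1/4}(\theta-\theta_*)$ and the law with density proportional to
\[
\Psi_\alpha\Big(-\frac{\tau_n+h^\top H_*h/2}{2\sigma_*}\Big)
\]
tends to zero in probability.
\end{thm}

\begin{proof}
Let $e_n=\mu_n\phi-P_0\phi$. The first claim follows from $\tau_n=2\sqrt m\langle v_*,e_n\rangle+\sqrt m\|e_n\|^2$.

The variables $\sqrt m\|e_n\|$ are tight. It therefore suffices to prove convergence for a fixed data sequence with $\mu_n\to P_0$, along a subsequence on which $\sqrt m\|e_n\|$ is bounded and $\tau_n\to\tau$. For $\theta=\theta_*+m^{-1/4}h\in\T$, put
\[
R_n(h)=\sqrt m\{\cE(P_\theta,\mu_n)-\epsilon_*\}=\tau_n+\sqrt m\{\cD_\infty(\theta)-\epsilon_*\}+2\sqrt m\langle P_{\theta_*}\phi-P_\theta\phi,e_n\rangle .
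\]
By A6 and compactness, $R_n(h)\ge c|h|^2-C$. For fixed $h$, $R_n(h)\to\tau+h^\top H_*h/2$. With $u=\mu_n\phi-P_\theta\phi$, and $Z_m$ formed under $P_\theta$,
\[
\sqrt m(\epsilon_*-\cD)=2\langle u,Z_m\rangle-R_n(h)-\|Z_m\|^2/\sqrt m .
\]
Hence $m^{\alpha/2}w(\cD)\le C\{2\langle u,Z_m\rangle-R_n(h)\}_+^\alpha$. The functions $u$ are uniformly bounded, so $\langle u,Z_m\rangle$ is uniformly sub-Gaussian by Hoeffding's inequality. It follows that $m^{\alpha/2}w(\cD)$ is uniformly integrable and that $m^{\alpha/2}L_{m,\epsilon}\le Ce^{-c|h|^4}$. For fixed $h$, Lemma~\ref{lem:llt}(a) gives
\[
m^{\alpha/2}L_{m,\epsilon}(\mathbf X_n|\theta)\to c_w\,\E\big(2\sigma_*N-\tau-h^\top H_*h/2\big)_+^\alpha .
\]
Apply dominated convergence on a neighbourhood of $\theta_*$ where $\pi$ is bounded. The rest of $\T$ contributes $O(m^{p/4}e^{-cm})$. The stated density is $L^1$-continuous in $\tau_n$, so normalization finishes the proof.
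\end{proof}

Theorems~\ref{thm:bvm} and~\ref{thm:crit} extend to a parameter space that is larger than $\T$ and not compact. Suppose that the additional laws lie in $\cP$ and that $\inf_{\theta\notin\T}I(P_\theta,P_0,\epsilon')>\min_\T I_\epsilon$ for some $\epsilon'>\epsilon$. As in \citet{Csiszar84}, let $R$ be the law of $Y_1$ given $\{\cD\le\epsilon\}$, when this event has positive probability. Superadditivity gives $m\KL(R\|P_\theta)\le-\log P_\theta^{\otimes m}\{\cD\le\epsilon\}$, and Jensen's inequality gives $\cE(R,\mu_n)\le\epsilon$. So $L_{m,\epsilon}\le w(0)e^{-mI(P_\theta,P_0,\epsilon')}$ for large $n$, and the pseudo-posterior mass outside $\T$ is negligible.

\subsection{Behavior as $\epsilon\to\epsilon_*$ and as $\epsilon\to0$}

We next show that the non-degeneracy hypothesis of Theorem~\ref{thm:bvm} follows from A6 on an interval of thresholds, and we locate the two ends of the path $\epsilon\mapsto\theta_\epsilon$.

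\begin{prop}
Assume A1--A4.
\begin{enumerate}
\item[\textup{(a)}] Under A6, there is $\epsilon_1<\epsilon_*$ such that, for all $\epsilon\in(\epsilon_1,\epsilon_*)$, $I_\epsilon$ has a unique minimizer $\theta_\epsilon$, which is interior and has a positive definite Hessian. Moreover, $\theta_\epsilon\to\theta_*$ as $\epsilon\uparrow\epsilon_*$.
\item[\textup{(b)}] For the ES, $I_\epsilon(\theta)\uparrow\KL(P_0\|P_\theta)$ as $\epsilon\downarrow0$, and every limit point of minimizers of $I_\epsilon$ minimizes $\KL(P_0\|P_\theta)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The function $I_{\epsilon_*}$ vanishes only at $\theta_*$. By continuity and compactness, all minimizers of $I_\epsilon$ tend to $\theta_*$ as $\epsilon\uparrow\epsilon_*$. Apply Lemma~\ref{lem:smooth} at $(\theta_*,\epsilon_*)$, with $a=P_0\phi$ held fixed. Differentiating $\psi(\theta,\cD_\infty(\theta))=0$ twice at $\theta_*$ gives $\nabla_\theta^2\psi=H_*/(2\sigma_*)$. So $\psi(\cdot,\epsilon)$ is strongly convex on a fixed ball around $\theta_*$, for all $\epsilon$ near $\epsilon_*$. For $\epsilon<\epsilon_*$ it is positive there, and $I_\epsilon=\psi^2/2$. The minimizer is therefore unique, with Hessian $\psi\nabla^2_\theta\psi>0$.

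(b) Clearly $I_\epsilon(\theta)$ increases as $\epsilon\downarrow0$ and is at most $\KL(P_0\|P_\theta)$. If its limit is finite, the minimizing laws $Q$ lie in a sublevel set of $\KL(\cdot\|P_\theta)$, which is weakly compact. By \eqref{eq:fourier} and Fatou's lemma, their only weak limit point is $P_0$. Lower semicontinuity of $\KL$ gives the first claim. Now let minimizers $\theta_j$ of $I_{\epsilon_j}$ tend to $\bar\theta$, with $\epsilon_j\to0$. For each $\eta>0$,
\[
I_\eta(\bar\theta)\le\liminf_jI_{\epsilon_j}(\theta_j)\le\inf_\theta\KL(P_0\|P_\theta).
\]
Letting $\eta\to0$ proves the second claim.
\end{proof}

\subsection{Illustration on a simple example}

Take the ES and the Gaussian location model $\cN(\theta,1)$, with $\T=[-M,M]$ and a continuous positive prior. Let the data be IID from any law $P_0\neq\cN(0,1)$ with a finite mean and an even, continuous, positive density $f_0$. We show that the theory applies at \emph{every} threshold.

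Assumptions A1--A4 hold. Up to a constant, $\cD_\infty(\theta)=2\E|\theta+N-X_1|$, which is even and has a positive second derivative. So A6 holds with $\theta_*=0$.

For $0<\epsilon<\epsilon_*$ we use displacement convexity \citep{McCann}. Let $U(y)=\E|y-X_1|$, so that $U''=2f_0$. Up to additive constants, a law $R$ with $C^1$ quantile function $q$ has
\[
\KL(R\|P_\theta)=\int_0^1\Big\{\frac{(q-\theta)^2}2-\log q'\Big\}\dd u,\qquad\cE(R,P_0)=2\int_0^1\{U(q)-(2u-1)q\}\,\dd u .
\]
Let $q_\pm$ be the quantile functions of the tilted laws at $\theta\pm\delta\in\T$. Put $r=(q_+-q_-)/2$, and let $R$ have quantile function $(q_++q_-)/2$. By tightness, $q_\pm$ map $[1/4,3/4]$ into a fixed compact interval, on which $U''$ is bounded below. Convexity gives
\[
\cE(R,P_0)\le\epsilon-c\int_{1/4}^{3/4}r^2\,\dd u,\qquad\KL(R\|P_\theta)\le\frac{I_\epsilon(\theta+\delta)+I_\epsilon(\theta-\delta)}2-\frac12\int_0^1(r-\delta)^2\,\dd u .
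\]
Insert these bounds in \eqref{eq:pyth} at $\theta$, where $b=\beta$ is bounded away from zero on $\T$. We obtain
\[
\frac{I_\epsilon(\theta+\delta)+I_\epsilon(\theta-\delta)}2-I_\epsilon(\theta)\ge c\int_{1/4}^{3/4}\{(r-\delta)^2+r^2\}\,\dd u\ge\frac{c\,\delta^2}4 .
\]
Thus $I_\epsilon$ is strongly convex. It is also even, so $\theta_\epsilon=0$ and $H_\epsilon>0$.

Rejection ABC with $m=n$ therefore has three regimes. For $\epsilon>\epsilon_*$, the pseudo-posterior tends to the prior restricted to $\{\cD_\infty<\epsilon\}$, by \eqref{eq:old}. For $\epsilon=\epsilon_*$, it contracts at rate $n^{-1/4}$. For every $\epsilon<\epsilon_*$, it is asymptotically normal at rate $n^{-1/2}$. For instance, $P_0=\cN(0,s^2)$ gives $\epsilon_*=2(\sqrt{2+2s^2}-1-s)/\sqrt\pi$.

\section{Illustrations}\label{sec:ill}

We check A1 and A2, for the ES, on the four benchmark models of \citet[Sec.~5]{NALF}.

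The bivariate Gaussian mixture has support $\R^2$. Its density and all its parameter derivatives have Gaussian envelopes, so A1, A2 and A4 hold on the whole prior range.

In the moving-average model, an observation is a surjective linear image, continuous in $\theta$, of a vector of independent Student variables with five degrees of freedom. Hence A1 and A2 hold on the whole prior range, with $\X=\R^{10}$. Here $\|\phi(Y)\|=(2|Y|)^{1/2}$ has no exponential moment, so Cram\'er's condition fails, yet Theorem~\ref{thm:main} applies.

The bivariate beta law is weakly continuous in its parameters and has support $[0,1]^2$. So A1 and A2 hold once the five parameters are bounded away from zero.

A multivariate $g$-and-$k$ vector is a jointly continuous function, of polynomial growth, of its parameters and a standard normal vector. This function maps onto $\R^5$ when the scale parameter is positive. So A1 and A2 hold on the prior range once the scale is bounded away from zero.

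\section{Conclusion}\label{sec:conc}

For the ES and for bounded-kernel MMDs, we have strengthened the large-sample limit of \citet{NALF} to an approximation with uniformly vanishing relative error, valid at every fixed threshold. The reweighted prior is one of three possible behaviours. It is replaced by a fourth-root limit at the critical threshold, and by a Bernstein--von Mises theorem below it.

Unlike \eqref{eq:old}, our results use the Hilbert structure of the discrepancy and the connectedness of the support. They do not cover the Wasserstein distance, lattice data, or thresholds that shrink to zero with $n$. They also describe the target distribution and not a sampler. By \eqref{eq:sharp}, acceptance below $\epsilon_*$ is exponentially rare, so that sampling in this regime calls for rare-event methods.

\begin{thebibliography}{99}
\bibitem[Bahadur and Ranga Rao(1960)]{BR} Bahadur, R.~R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31:1015--1027.
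\bibitem[Bernton et~al.(2019)]{Bernton} Bernton, E., Jacob, P.~E., Gerber, M., and Robert, C.~P. (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81:235--269.
\bibitem[Bolthausen(1986)]{Bolthausen} Bolthausen, E. (1986). Laplace approximations for sums of independent random vectors. \emph{Probab. Theory Related Fields}, 72:305--318.
\bibitem[Csisz\'ar(1975)]{Csiszar75} Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3:146--158.
\bibitem[Csisz\'ar(1984)]{Csiszar84} Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12:768--793.
\bibitem[Dewaskar et~al.(2023)]{Dewaskar} Dewaskar, M., Tosh, C., Knoblauch, J., and Dunson, D.~B. (2023). Robustifying likelihoods by optimistically re-weighting data. arXiv:2303.10525.
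\bibitem[Einmahl and Kuelbs(1996)]{EK} Einmahl, U. and Kuelbs, J. (1996). Dominating points and large deviations for random vectors. \emph{Probab. Theory Related Fields}, 105:529--543.
\bibitem[Frazier et~al.(2020)]{FRR} Frazier, D.~T., Robert, C.~P., and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. \emph{J. R. Stat. Soc. B}, 82:421--444.
\bibitem[H\"oglund(1979)]{Hoglund} H\"oglund, T. (1979). A unified formulation of the central limit theorem for small and large deviations from the mean. \emph{Z. Wahrsch. Verw. Gebiete}, 49:105--117.
\bibitem[Jiang et~al.(2018)]{Jiang} Jiang, B., Wu, T.-Y., and Wong, W.~H. (2018). Approximate Bayesian computation with Kullback--Leibler divergence as data discrepancy. In \emph{AISTATS}.
\bibitem[Kuelbs(2000)]{Kuelbs} Kuelbs, J. (2000). Large deviation probabilities and dominating points for open convex sets: nonlogarithmic behavior. \emph{Ann. Probab.}, 28:1259--1279.
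\bibitem[Legramanti et~al.(2025)]{Legramanti} Legramanti, S., Durante, D., and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \emph{Ann. Statist.}, 53:37--60.
\bibitem[McCann(1997)]{McCann} McCann, R.~J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179.
\bibitem[Miller and Dunson(2019)]{Miller} Miller, J.~W. and Dunson, D.~B. (2019). Robust Bayesian inference via coarsening. \emph{J. Amer. Statist. Assoc.}, 114:1113--1125.
\bibitem[Ney(1983)]{Ney} Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\R^d$. \emph{Ann. Probab.}, 11:158--167.
\bibitem[Nguyen et~al.(2020)]{NALF} Nguyen, H.~D., Arbel, J., L\"u, H., and Forbes, F. (2020). Approximate Bayesian computation via the energy statistic. \emph{IEEE Access}, 8. arXiv:1905.05884.
\bibitem[Nguyen et~al.(2025)]{NNAF} Nguyen, H.~D., Nguyen, T., Arbel, J., and Forbes, F. (2025). Revisiting concentration results for approximate Bayesian computation. \emph{Bayesian Anal.}
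\bibitem[Park et~al.(2016)]{Park} Park, M., Jitkrittum, W., and Sejdinovic, D. (2016). K2-ABC: approximate Bayesian computation with kernel embeddings. In \emph{AISTATS}.
\bibitem[Sejdinovic et~al.(2013)]{Sejdinovic} Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.}, 41:2263--2291.
\bibitem[Stone(1965)]{Stone} Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 36:546--551.
\bibitem[Sz\'ekely and Rizzo(2013)]{Szekely} Sz\'ekely, G.~J. and Rizzo, M.~L. (2013). Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference}, 143:1249--1272.
\bibitem[Tarsia et~al.(2021)]{Tarsia} Tarsia, M., Mira, A., and Cassani, D. (2021). Compatibility-based Bayesian inference: asymptotic limits, variational principles, and Wasserstein geometry. arXiv:2105.01962, revised version.
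\end{thebibliography}

\end{document}
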